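\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\hp}{\mathsf{H}}
\newcommand{\RZ}{\mathbb{R}}
\newcommand{\CZ}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\xol}{\overline{x}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\gap}{gap}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{coroll}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{The Exact Cost of Learning Optimal Output Regulation for Stable Square, Over-Actuated and Under-Actuated Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
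\maketitle

\begin{abstract}
The regulator equations of Bernhard and Adamy give the stationary control with the least input power or the least error power, provided that the model is exact. This paper determines how closely their optimum can be approached without a model. We consider stable plants that satisfy the usual rank conditions, known exosystem frequencies, and a tracking error measured in white noise. Over a known horizon $T$, the local minimax regret is $\kappa\sqrt T$ to leading order. The constant is explicit: it is a number of free input directions times the sum of the noise-weighted amplitudes of the signal that drives the costate. The lower bound holds for all causal controllers. It uses arbitrarily small perturbations of the plant that add at most two states per exosystem frequency. A single controller, which knows neither the plant nor its order, attains the bound. We also show that finding a stationary control within $\epsilon$ of the optimum costs $\kappa^2/(4\epsilon)$ to leading order, however long the experiment may last.
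\end{abstract}

\section{Introduction}

A central feature of classical output regulation is that it needs no precise model. An internal model removes the stationary error for every plant that the loop stabilizes \cite{FW76}. For a stable plant, a few experiments suffice to tune such a regulator \cite{Dav76}.

Bernhard and Adamy \cite{BA18} extended the regulator equations in two directions. For over-actuated systems, their equations select the regulating input of least power. For under-actuated systems, they give the error of least power. Both designs are computed from the true system matrices. It is natural to ask whether feedback can replace this knowledge, as it does in the classical theory.

We show that it can do so only at a price, and we compute the price exactly. It is determined by a variable that the equations of \cite{BA18} already contain, namely the input of the costate equation.

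\subsection{Problem Formulation and Main Contribution}

The plant and the exosystem are
\begin{subequations}\label{eq_sys}
\begin{align}
\dot x&=Ax+Bu+E\xol, & \dot{\xol}&=\overline A\,\xol,\\
e&=Cx+Du+F\xol,
\end{align}
\end{subequations}
with state $x(t)\in\RZ^n$, input $u(t)\in\RZ^m$ and tracking error $e(t)\in\RZ^p$. The matrix $A$ is Hurwitz. The signal $\xol$ is a sum of harmonics whose frequencies form a finite set $\Omega=-\Omega$ with $N$ elements. A real signal $v(t)=\sum_{\omega\in\Omega}v_\omega \mathrm e^{j\omega t}$ is called \emph{stationary}, and the vectors $v_\omega$ are its \emph{amplitudes}.

For weights $Q\succeq0$ and $R\succeq0$, let
\[
J_T=\tfrac12\int_0^T e^\tp Qe+u^\tp Ru\dd t .
\]
The problems solved in \cite{BA18} are of two kinds.

\smallskip
\emph{Problem LQ (linear quadratic tracking):} Find the stationary input that minimizes the power $\lim_{T\to\infty}J_T/T$.

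\smallskip
\emph{Problem ER (exact regulation):} For $R\succ0$, do the same under the constraint that the stationary error vanishes.

\smallskip
Problem ER is OORP~1 of \cite{BA18} and concerns square and over-actuated plants. Problem LQ contains LQTP~1 of \cite{BA18} and, for $R=0$, the under-actuated problem OORP~2.

Let $u^*$, $e^*$ and $P^*$ be the optimal stationary input, error and power. In both problems the costate obeys $\dot\phi=-A^\tp\phi-C^\tp\lambda$ with a stationary signal $\lambda$, which we call the \emph{multiplier}. For LQ it is $\lambda=Qe^*$. For ER it is $\lambda=-\Gamma^u_\phi\xol$ in the notation of \cite{BA18}.

Now suppose that the plant is unknown. The controller knows $\Omega$ and the horizon $T$, and it observes
\begin{equation}\label{eq_meas}
\mathrm dy=e\dd t+\Sigma^{1/2}\dd w,
\end{equation}
where $w$ is a standard Wiener process and $\Sigma\succ0$ is known. Its \emph{regret} is
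\begin{subequations}\label{eq_regret}
\begin{align}
\Reg_T&=\E J_T-TP^* &&\text{for LQ},\\
\Reg_T&=\tfrac12\E\int_0^T\! e^\tp Qe+(u-u^*)^\tp R(u-u^*)\dd t &&\text{for ER}.\label{eq_regER}
\end{align}
\end{subequations}
For ER, a plain difference of energies would reward violations of the constraint. Therefore \eqref{eq_regER} charges the deviation from the optimal regulated motion, as is customary for transient costs in output regulation, cf.\ \cite{GJ16}.

With an exact model, the feedforward $u=u^*$ has bounded regret. Without one, two questions arise:
\begin{enumerate}
\item How much regret is unavoidable if the model is only slightly uncertain?
\item How much regret suffices if there is no model at all?
\end{enumerate}

Our \textbf{main contribution} is that, under the rank conditions of \cite{BA18}, both questions have the answer $\kappa\sqrt T$ to leading order, where
\begin{equation}\label{eq_kappa}
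\boxed{\;\kappa=k\sum_{\omega\in\Omega}\big|\Sigma^{1/2}\lambda_\omega\big|\;}
\end{equation}
The integer $k$ depends on whether the controller knows the error $d$ that occurs for $u=0$. It does in pure reference tracking, and it does not if there are unknown disturbances:
\begin{equation}\label{eq_k}
\begin{array}{l|cc}
 k & d\text{ unknown} & d\text{ known}\\ \hline
\text{Problem LQ} & m & m-1\\
\text{Problem ER} & m-p & m-p
\end{array}
\end{equation}
The right column requires $u^*_\omega\neq0$ for all $\omega\in\Omega$. In question~1), the uncertainty includes up to $2N$ weakly coupled unmodeled states.

\subsection{State of the Art}

For constant exogenous signals, robust optimal steady-state control is studied in \cite{LSM21}, where it rests on structural conditions on the uncertainty. Adaptive optimal output regulation with exploration signals is developed in \cite{GJ16}. Regulation with an unknown exosystem and additive noise is treated in \cite{LW26}. These works design controllers and do not seek the least cost of learning a stationary optimum.

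The obstacle behind our lower bound is classical: optimal operation does not reveal the parameters that determine the optimum \cite{Pol86}. It leads to regret of order $\sqrt T$ in adaptive linear quadratic regulation \cite{SF20,ZS22}, in linear bandits \cite{RT10} and in dynamic pricing \cite{KZ14}. The recent papers \cite{Liu26a,Liu26b} study which structured families have logarithmic regret and which have square-root regret. These results concern rates and leave the leading constant open.

Sharp results have appeared for special experiments. A sharp local minimax constant for a scalar observation model is obtained in \cite{IE26}. Exact no-learning thresholds for a local decision problem are derived in \cite{Jia26}. The advantage of exploring at the start of a known horizon is analyzed in \cite{CHB23,IE26}. We are not aware of a sharp constant for multivariable dynamic plants under output feedback, or of any for the problems of \cite{BA18}.

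Like \cite{KZ14,ZS22}, we use the van Trees inequality \cite{GL95}. We apply it to the posterior density, cf.\ \cite{BFOC19}. Two further ingredients make the bound sharp. The direction of differentiation is chosen after the data have been seen, which separates the cost of probing from the cost of the remaining ignorance. In addition, narrow-band perturbations prevent the controller from using the same probing energy for several frequencies.

\subsection{Outline}

Section~\ref{sec_prelim} fixes the setting and gives a sensitivity formula that covers all four cases of \eqref{eq_k}. Section~\ref{sec_main} contains the lower bound, the matching controller and the cost of a prescribed accuracy. Section~\ref{sec_disc} discusses consequences and limitations. Two auxiliary lemmas are proved in the appendices.

\section{Preliminaries}\label{sec_prelim}

\subsection{Mathematical Notations}

We write $|\cdot|$ for the Euclidean norm and its induced norm, and $(\cdot)^\hp$ for the conjugate transpose. The standard unit vectors are $b_i$. The inner product and norm of $L^2[0,T]$ are $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$. Sums over $\omega$ run over $\Omega$. Families of vectors or matrices indexed by $\Omega$ are always chosen conjugate symmetric, i.e., $v_{-\omega}=\overline{v_\omega}$. We put $|v|_1=\sum_\omega|v_\omega|$.

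A \emph{stable system} $S$ is a proper real-rational matrix with all poles in the open left half-plane. If $h$ is the impulse response of its strictly proper part, then
\[
\|S\|=|S(\infty)|+\int_0^\infty(1+t)|h(t)|\dd t .
\]
We abbreviate $S_\omega=S(j\omega)$. The response of $S$ to a signal $f$ from zero initial state is $Sf$. For stationary $v$, the stationary signals with amplitudes $S_\omega v_\omega$ and $S_\omega^\hp v_\omega$ are $S\circ v$ and $S^\hp\circ v$. The symbol $\tO$ is $\cO$ up to powers of $\log T$.

\subsection{Definitions and Basic Assumptions}

\begin{assumption}
The matrix $\overline A$ is diagonalizable with spectrum $j\Omega$, and $\xol_\omega\ne0$ for all $\omega\in\Omega$.
\end{assumption}
\begin{assumption}
The matrix $A$ is Hurwitz, and $x(0)$ lies on the stationary solution that belongs to $u=0$.
\end{assumption}

Both assumptions hold throughout. They give
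\begin{equation}
e=Gu+d
\end{equation}
with the stable system $G(s)=C(sI-A)^{-1}B+D$ and a stationary signal $d$. The vectors $\xol_\omega$ are linearly independent, so every stationary $d$ arises from $E=0$ and some $F$. We thus identify a \emph{plant} with the pair $(G,d)$.

Replacing $e$ by $\Sigma^{-1/2}e$ and $Q$ by $\Sigma^{1/2}Q\Sigma^{1/2}$ replaces $\lambda$ by $\Sigma^{1/2}\lambda$. Hence we set $\Sigma=I$ from now on. Let
\[
Z=\begin{bmatrix}Q^{1/2}G\\ R^{1/2}\end{bmatrix},\qquad
H_\omega=Z_\omega^\hp Z_\omega=G_\omega^\hp QG_\omega+R .
\]

\begin{defn}[Regular plants]
A plant is \emph{regular} if, for all $\omega\in\Omega$, we have $H_\omega\succ0$ in Problem LQ and $G_\omega G_\omega^\hp\succ0$ in Problem ER. If $d$ is known, we also require $u_\omega^*\neq0$.
\end{defn}

For ER, and for LQ with $R=0$ and $Q\succ0$, these are the rank conditions in Assumptions~3 and~4 of \cite{BA18}.

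\begin{defn}[Classes of plants]
The class $\cP_M$ consists of the plants of any order with $\|G\|+|d|_1\le M$ that are regular with margin $1/M$. This means $H_\omega\succeq I/M$ for LQ, $G_\omega G_\omega^\hp\succeq I/M$ for ER, and also $|u^*_\omega|\geq1/M$ if $d$ is known.

For a regular plant $(G,d)$ of order $n$, the neighborhood $\cB_\eta$ consists of the regular plants $(G',d')$ of order at most $n+2N$ with $\|G'-G\|+|d'-d|_1\le\eta$. If $d$ is known, we require $d'=d$.
\end{defn}

\begin{defn}[Controllers]
A \emph{controller} is a progressively measurable map that assigns an input $u\in L^2[0,T]$ to each path $y$ and each value of an independent random seed. The closed loop must have a weak solution for each plant under consideration.
\end{defn}

Controllers may be nonlinear, time-varying and infinite-dimensional. They may also use $\xol$, which is the same for all plants. By Girsanov's theorem \cite[Ch.~7]{LS01}, the law of $y$ given the seed has the density
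\begin{equation}\label{eq_lik}
\exp\Big(\int_0^Te^\tp\dd y-\tfrac12\|e\|_T^2\Big)
\end{equation}
with respect to Wiener measure. Here $e=Gu+d$ is regarded as a function of the path $y$.

We measure the quality of a stationary input $v$ by
\begin{equation}
\gap(v)=\tfrac12\sum_\omega|Z_\omega(v_\omega-u^*_\omega)|^2 .
\end{equation}
For LQ, this is the power of $v$ minus $P^*$. For ER, it is the rate at which $v$ accumulates \eqref{eq_regER}.

\subsection{A Unifying Sensitivity Formula}

The power is a sum over frequencies, so both problems decouple. We drop the index $\omega$ in this subsection. The optimality conditions are
\begin{equation}\label{eq_kkt}
Ru^*+G^\hp\lambda=0,\qquad e^*=Gu^*+d,
\end{equation}
together with $\lambda=Qe^*$ for LQ and $e^*=0$ for ER. These are the equations of \cite{BA18} after elimination of state and costate.

Define the space of \emph{free directions} $\mathcal V\subseteq\CZ^m$ by
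\[
\mathcal V=\begin{cases}
\CZ^m&\text{for LQ with $d$ unknown},\\
\{v: v^\hp Hu^*=0\}&\text{for LQ with $d$ known},\\
\ker G&\text{for ER}.
\end{cases}
\]
Its dimension is the integer $k$ of \eqref{eq_k}. Let the columns of $V\in\CZ^{m\times k}$ be a basis of $\mathcal V$ with $V^\hp HV=I$. For ER, \eqref{eq_kkt} gives $V^\hp Hu^*=V^\hp Ru^*=0$. Thus, in both problems,
\begin{equation}\label{eq_orth}
V^\hp Hu^*=0\quad\text{if $d$ is known}.
\end{equation}

\begin{lemma}\label{lem_sens}
On the open set of regular pairs $(G,d)$, the quantities $u^*$, $\lambda$ and $W=VV^\hp$ are smooth functions of the real and imaginary parts of $(G,d)$. Consider a direction $(\delta G,\delta d)$, with $\delta d=0$ if $d$ is known, and put $r=\delta G\,u^*+\delta d$. Then the derivative of $u^*$ in this direction satisfies, locally uniformly,
\begin{equation}\label{eq_sens}
\delta u^*=-W\delta G^\hp\lambda+\cO(|r|).
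\end{equation}
\end{lemma}
\begin{IEEEproof}
For LQ we have $u^*=-H^{-1}G^\hp Qd$. Differentiating \eqref{eq_kkt} gives $H\delta u^*=-\delta G^\hp\lambda-G^\hp Qr$. If $d$ is unknown, then $W=H^{-1}$ and we are done. If $d$ is known, then
\[
W=H^{-1}-\frac{u^*u^{*\hp}}{u^{*\hp}Hu^*},\qquad
(H^{-1}-W)\delta G^\hp\lambda=\frac{u^*\,r^\hp\lambda}{u^{*\hp}Hu^*},
\]
and the last term is $\cO(|r|)$.

For ER put $X=(GR^{-1}G^\hp)^{-1}$. Then $\lambda=Xd$, $u^*=-R^{-1}G^\hp\lambda$ and $W=R^{-1}-R^{-1}G^\hp XGR^{-1}$. Differentiation gives $R\delta u^*+G^\hp\delta\lambda=-\delta G^\hp\lambda$ and $G\delta u^*=-r$. The solution is $\delta u^*=-W\delta G^\hp\lambda-R^{-1}G^\hp Xr$.
\end{IEEEproof}

Operation at $u^*$ reveals $r$ at no cost. The first term of \eqref{eq_sens} depends on $\lambda^\hp\delta G\,V$, and this can be measured only by leaving the optimum. That is the origin of \eqref{eq_kappa}.

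\section{The Cost of Learning Optimal Output Regulation}\label{sec_main}

\subsection{If the Model Is Almost Exact}

We begin with question 1). The controller in our \textbf{first main result} may be designed with full knowledge of the nominal plant, of $\eta$ and of $T$.

\begin{theorem}\label{thm_lower}
Let $(G,d)$ be regular and let $\kappa$ be given by \eqref{eq_kappa}. For every $\eta>0$ there is a constant $c$ with the following property. For every $T>0$ and every controller, some plant in $\cB_\eta$ has
\[
\Reg_T\ge(\kappa-\eta)\sqrt T-c .
\]
\end{theorem}

\begin{IEEEproof}
Let $a>0$ be small. The constants in $\cO(\cdot)$ depend only on the nominal problem. The constants $c_a$ may also depend on $a$ and may change from line to line. Neither depends on $T$ or on the controller. The symbols $Z$, $H$, $V$, $u^*$ and $\lambda$ refer to the nominal plant.

\emph{Step 1: A family of plants.}
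The matrices $U_\omega=Z_\omega V_\omega$ have orthonormal columns. Write $\lambda_\omega=|\lambda_\omega|q_\omega$ with unit vectors $q_\omega$. The filters $f_\omega(s)=a/(s-j\omega+a)$ satisfy $f_\omega(j\omega)=1$, $f_\omega(j\omega')=\cO(a)$ for $\omega'\in\Omega\setminus\{\omega\}$, and
\begin{equation}\label{eq_bank}
\sup_{\xi\in\RZ}\sum_\omega|f_\omega(j\xi)|^2\le1+\cO(a^2).
\end{equation}
Indeed, the term whose $\omega$ is nearest to $\xi$ is at most one, and the others are $\cO(a^2)$.

The parameter $\vt=(\theta,\beta)$ consists of conjugate symmetric families $\theta_\omega\in\CZ^k$ and $\beta_\omega\in\CZ^p$. If $d$ is unknown, put
\[
\Delta^\vt=\sum_\omega f_\omega\,q_\omega\theta_\omega^\hp U_\omega^\hp,\qquad d^\vt_\omega=d_\omega+\beta_\omega .
\]
If $d$ is known, put $g_\omega=Z_\omega u_\omega^*/|Z_\omega u_\omega^*|^2$ and
\[
\Delta^\vt=\sum_\omega f_\omega\,\big(q_\omega\theta_\omega^\hp U_\omega^\hp+\beta_\omega g_\omega^\hp\big),\qquad d^\vt=d .
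\]
In both cases let $G^\vt=G+\Delta^\vt Z$. The system $\Delta^\vt$ is real and stable, and its order is at most $2N$. Since $G$ and $Z$ share their states, $G^\vt$ has order at most $n+2N$.

Draw $\vt$ from the prior of Lemma~\ref{lem_vt} in Appendix~\ref{app_B}, on the cube of half-width $a^2$ in real coordinates. We have $\int_0^\infty(1+t)a\mathrm e^{-at}\dd t=1+1/a$. Hence $(G^\vt,d^\vt)$ has distance $\cO(a)$ from $(G,d)$ and lies in $\cB_\eta$ for small $a$. Its optimal input $u^\vt$ satisfies $|u^\vt-u^*|_1=\cO(a)$.

\emph{Step 2: The regret dominates the deviation.}
We claim that every plant of the family satisfies
\begin{equation}\label{eq_dom}
2\Reg_T\ge(1-\cO(a))\,\E\|Z(u-u^\vt)\|_T^2-c_a .
\end{equation}
Put $\zeta=Z(u-u^\vt)$. The counterpart of $Z$ for the plant $\vt$ is $SZ$, where
\[
S=I+\begin{bmatrix}Q^{1/2}\\0\end{bmatrix}\Delta^\vt,\qquad\|S-I\|=\cO(a).
\]
Let $z=(Q^{1/2}e,R^{1/2}u)$, and let $z^\vt$ be its optimal stationary value. By Lemma~\ref{lem_trans}a) in Appendix~\ref{app_A}, $z-z^\vt$ differs from $S\zeta$ by a signal whose $L^1$ and $L^2$ norms are at most $c_a$. Therefore
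\[
\|z-z^\vt\|_T^2\ge(1-\cO(a))\|\zeta\|_T^2-c_a .
\]
This proves \eqref{eq_dom} for ER. For LQ, Lemma~\ref{lem_trans}b) gives
\[
2(J_T-TP^*)=\|z-z^\vt\|_T^2+2\langle z^\vt,z-z^\vt\rangle_T+\cO(1),
\]
where $P^*$ belongs to the plant $\vt$. Optimality means $Z^\hp\circ(S^\hp\circ z^\vt)=0$. Parts c) and d) of Lemma~\ref{lem_trans} then yield
\[
|\langle z^\vt,S\zeta\rangle_T|\le|\langle S^\hp\circ z^\vt,\zeta\rangle_T|+c_a\|\zeta\|_T\le c_a\|\zeta\|_T .
\]
The right side is at most $a\|\zeta\|_T^2+c_a$, and \eqref{eq_dom} follows. No bound on $u$ was used, which matters for $R=0$.

\emph{Step 3: Splitting the deviation.}
From now on, $\E$ includes the average over the prior. The \emph{data} are the seed and the whole path $y$ on $[0,T]$. Let $\hat u=\E[u^\vt\mid\text{data}]$, which is a stationary signal with $|\hat u-u^*|_1=\cO(a)$. Put
\begin{gather*}
\psi_\omega(\vt)=U_\omega^\hp Z_\omega u_\omega^\vt,\qquad \hat\psi_\omega=U_\omega^\hp Z_\omega\hat u_\omega,\\
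\cX=\E\|Z(u-\hat u)\|_T^2,\qquad \cY=\E\sum_\omega|\psi_\omega-\hat\psi_\omega|^2 .
\end{gather*}
Both $u$ and $\hat u$ are functions of the data, and $Z$ does not depend on $\vt$. Conditioning on the data thus shows
\[
\E\|Z(u-u^\vt)\|_T^2=\cX+\E\|Z(\hat u-u^\vt)\|_T^2 .
\]
By Lemma~\ref{lem_trans}a) and b), the last term is at least $T\cY-\cO(1)$. Hence the prior average $\overline{\Reg}_T$ of the regret satisfies
\begin{equation}\label{eq_sum}
2\,\overline{\Reg}_T\ge(1-\cO(a))(\cX+T\cY)-c_a .
\end{equation}
We may assume $\cX<\infty$. If $k=0$, then \eqref{eq_sum} already proves the theorem, so let $k\geq1$.

\emph{Step 4: Directions that are invisible at $\hat u$.}
The error of the plant $\vt$ is $Gu+d+\Phi\vt$, where
\[
\Phi\vt=\Delta^\vt Zu+d^\vt-d .
\]
The map $\Phi$ is real-linear and is determined by the data.

The conjugate symmetric families $\theta$ form a real Euclidean space of dimension $kN$. Choose an orthonormal basis $\theta^1,\dots,\theta^{kN}$ such that each $\theta^i$ is supported on one set $\{\omega,-\omega\}$, and put $\ell_i=|\lambda_\omega|$ for this $\omega$. Then $\sum_i\ell_i=\kappa$.

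We complete $\theta^i$ to a data-dependent direction $v_i=(\theta^i,\beta^i)$ by requiring
\begin{equation}\label{eq_invis}
(\Delta^{v_i}Z)\circ\hat u+d^{v_i}-d=0 .
\end{equation}
If $d$ is unknown, this gives $\beta^i=\cO(1)$ explicitly, and $\beta^i$ does not enter $\Delta^{v_i}$. If $d$ is known, then $g_\omega^\hp Z_\omega\hat u_\omega=1+\cO(a)$, and \eqref{eq_orth} gives $U_\omega^\hp Z_\omega\hat u_\omega=\cO(a)$. So \eqref{eq_invis} has the form $(I+\cO(a))\beta^i=\cO(a)$ and has a unique solution $\beta^i=\cO(a)$. In both cases,
\begin{equation}\label{eq_Dv}
\Delta^{v_i}=\sum_\omega f_\omega\,q_\omega(\theta^i_\omega)^\hp U_\omega^\hp+\cO(a)
\end{equation}
uniformly on the imaginary axis.

By \eqref{eq_invis} and Lemma~\ref{lem_trans}a), $\Phi v_i$ differs from $\Delta^{v_i}Z(u-\hat u)$ by a signal of $L^2$ norm at most $c_a$. The $\theta^i$ also form an orthonormal basis of $\CZ^{kN}$. Applying Parseval's identity to each output coordinate, we get
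\[
\sum_i\Big|\sum_\omega q_\omega(\theta^i_\omega)^\hp h_\omega\Big|^2=\sum_\omega|h_\omega|^2
\]
for all vectors $h_\omega\in\CZ^k$. Use this at each time, with $h_\omega$ the response of $f_\omega$ to $U_\omega^\hp Z(u-\hat u)$. Causality, Plancherel's theorem, \eqref{eq_bank} and \eqref{eq_Dv} then give
\begin{equation}\label{eq_info}
\sum_i\E\|\Phi v_i\|_T^2\le(1+\cO(a))\cX+c_a .
\end{equation}

\emph{Step 5: These directions move the optimum.}
Apply Lemma~\ref{lem_sens} at a point $\vt$ of the cube, in the direction $v_i$. By \eqref{eq_Dv},
\[
\delta G_\omega=q_\omega(\theta^i_\omega)^\hp V_\omega^\hp H_\omega+\cO(a).
\]
By \eqref{eq_invis}, $r_\omega=\delta G_\omega(u^\vt_\omega-\hat u_\omega)=\cO(a)$. The values of $W$ and $\lambda$ at $\vt$ are within $\cO(a)$ of the nominal ones. Hence
\[
\partial_{v_i}u_\omega^\vt=-|\lambda_\omega|V_\omega\theta_\omega^i+\cO(a).
\]
The real coordinates $\psi_i=\sum_\omega(\theta_\omega^i)^\hp\psi_\omega$ therefore satisfy $\partial_{v_i}\psi_i=-\ell_i+\cO(a)$. Lemma~\ref{lem_vt} yields
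\[
\ell_i-\cO(a)\le\big(\E(\psi_i-\hat\psi_i)^2\big)^{1/2}\big(\E\|\Phi v_i\|_T^2+c_a\big)^{1/2}.
\]
We sum over $i$ and use the Cauchy--Schwarz inequality and \eqref{eq_info}. The result is
\begin{equation}\label{eq_prod}
\sqrt{\cY(\cX+c_a)}\ge\kappa-\cO(a).
\end{equation}
Consequently $\cX+c_a+T\cY\ge2(\kappa-\cO(a))\sqrt T$. With \eqref{eq_sum}, we obtain $\overline{\Reg}_T\ge(\kappa-\cO(a))\sqrt T-c_a$. Fixing $a$ small enough completes the proof.
\end{IEEEproof}

It is essential that \eqref{eq_info} contains only $\cX$. A bound by the whole deviation $\cX+T\cY$ would give only half of the constant.

\subsection{If There Is No Model at All}\label{sec_upper}

We turn to question 2). The following controller uses only $T$, $\Omega$, the weights and, if it is known, $d$. It divides time into \emph{slots}. During a slot $\mathcal I$ it applies a stationary input and records the \emph{readings}
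\[
y_\omega=\frac1{|\mathcal I|}\int_{\mathcal I}\mathrm e^{-j\omega t}\dd y,\qquad\omega\in\Omega .
\]
All frequencies are treated simultaneously.

\smallskip
\emph{Stage 1 (coarse model).} Use $m+1$ slots of length $T^{2/5}$ with the input amplitudes $0,b_1,\dots,b_m$. Let the columns of $G^0_\omega$ be the last $m$ readings minus the first. Let $d^0_\omega$ be the first reading, or $d_\omega$ if it is known. Compute the optimal input $u^0$, the multiplier $\lambda^0$ and a basis $V^0$ for this model, using a fixed measurable rule for the basis.

\smallskip
\emph{Stage 2 (probing).} Put
\begin{equation}\label{eq_alpha}
\tau=T^{2/3},\quad\mu_\omega=|\lambda_\omega^0|+\frac1{\log T},\quad\alpha_\omega=\Big(\frac{\mu_\omega\sqrt T}{2\tau}\Big)^{1/2}.
\end{equation}
Use $2k+1$ slots of length $\tau$ with the amplitudes
\[
u^0_\omega\quad\text{and}\quad u^0_\omega\pm\alpha_\omega V_\omega^0b_i,\quad i=1,\dots,k .
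\]
Call the readings $y^0_\omega$ and $y_\omega^{i\pm}$. Let $K_\omega$ have the columns $(y_\omega^{i+}-y_\omega^{i-})/(2\alpha_\omega)$.

\smallskip
\emph{Stage 3 (feedforward).} Let $(G^1_\omega,d^1_\omega)$ be the pair nearest to $(G^0_\omega,d^0_\omega)$ in the Frobenius norm that satisfies
\begin{equation}\label{eq_fit}
G_\omega^1V_\omega^0=K_\omega,\qquad G_\omega^1u_\omega^0+d^1_\omega=y_\omega^0,
\end{equation}
and also $d_\omega^1=d_\omega$ if $d$ is known. Apply the optimal input $u^1$ of this model until time $T$.

\smallskip
If an estimated model is not regular, or if an input amplitude would exceed $\log T$, the controller applies $u=0$ from then on and sets $u^1=0$. Our \textbf{second main result} shows that this scheme attains the lower bound.

\begin{theorem}\label{thm_upper}
For every $M$, uniformly over the plants in $\cP_M$, this controller satisfies
\[
\Reg_T\le\kappa\sqrt T+\cO\big(\sqrt T/\log T\big)\quad\text{as }T\to\infty,
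\]
where $\kappa$ belongs to the true plant. More precisely, the regret at the end of Stage~2 is at most $\frac12\kappa\sqrt T+\cO(\sqrt T/\log T)$, and
\begin{equation}\label{eq_gap}
\E\gap(u^1)\le\frac{\kappa}{2\sqrt T}+\tO(T^{-7/12}).
\end{equation}
\end{theorem}

\begin{IEEEproof}
All estimates below are uniform over $\cP_M$. In particular, the pairs $(G_\omega,d_\omega)$ range over a compact set of regular pairs, so Lemma~\ref{lem_sens} holds uniformly on a neighborhood of this set.

The noise in a reading is $\nu_\omega=|\mathcal I|^{-1}\int_{\mathcal I}\mathrm e^{-j\omega t}\dd w$. It is centered Gaussian with $\E\nu_\omega\nu_\omega^\hp=I/|\mathcal I|$, and different slots have independent noises. Let $\mathcal E$ be the event that $|\nu_\omega|\le|\mathcal I|^{-1/2}\log T$ for all readings of Stages 1 and 2. Its complement has probability $\cO(T^{-3})$. There the cost is $\cO(T\log^2T)$ and the gap is $\cO(\log^2T)$, so its contribution is negligible. We work on $\mathcal E$.

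The number of slots is fixed. As long as all input amplitudes are $\cO(1)$, parts a) and b) of Lemma~\ref{lem_trans}, applied at each switching time, give two facts. A slot $\mathcal I$ with input $v$ has the readings
\begin{equation}\label{eq_read}
y_\omega=G_\omega v_\omega+d_\omega+\nu_\omega+\cO(1/|\mathcal I|),
\end{equation}
and its pathwise contribution to \eqref{eq_regret} is
\begin{equation}\label{eq_slot}
|\mathcal I|\gap(v)+\cO(1).
\end{equation}
The estimates that follow show, stage by stage, that the amplitudes are $\cO(1)$ and the estimated models are regular for large $T$.

\emph{Stage 1.} It costs $\cO(T^{2/5})$. We now drop the index $\omega$ where possible. By \eqref{eq_read}, the model $(G^0,d^0)$ has the error $\tO(T^{-1/5})$. By smoothness, so have $u^0$, $\lambda^0$ and $V^0(V^0)^\hp$ as estimates of $u^*$, $\lambda$ and $W$. Hence
\begin{equation}\label{eq_pilot}
(V^0)^\hp HV^0=I+\tO(T^{-1/5}),\quad |\lambda|\le\mu\le|\lambda|+\tfrac2{\log T}.
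\end{equation}

\emph{Stage 2.} We have $\alpha=\cO(T^{-1/12})$. By \eqref{eq_pilot}, each of the $2k$ probing inputs has the gap $\frac12\sum_\omega\alpha_\omega^2+\tO(T^{-1/12-1/5})$. The input $u^0$ has the gap $\tO(T^{-2/5})$. By \eqref{eq_slot}, the stage costs
\[
k\tau\sum_\omega\alpha_\omega^2+\tO(T^{23/60})=\tfrac12\kappa\sqrt T+\cO\big(\sqrt T/\log T\big).
\]
Moreover, \eqref{eq_read} gives
\begin{equation}\label{eq_K}
K=GV^0+\Xi+\tO(T^{-7/12}),
\end{equation}
where $\Xi$ has the columns $(\nu^{i+}-\nu^{i-})/(2\alpha)$. On $\mathcal E$ we have $\Xi=\tO(T^{-1/4})$. Conditionally on Stage~1 alone, each column is centered with covariance $I/(2\alpha^2\tau)=I/(\mu\sqrt T)$. The bounds \eqref{eq_pilot} depend only on Stage~1. Therefore
\begin{equation}\label{eq_var}
\E\big[1_{\mathcal E}\,|\Xi^\hp\lambda|^2\big]\le k|\lambda|/\sqrt T .
\end{equation}

\emph{Stage 3.} The linear equations \eqref{eq_fit} have a uniformly bounded solution operator. For unknown $d$, this holds because $V^0$ has a bounded left inverse. For known $d$, the matrix $[V^0\;u^0]$ has a bounded left inverse, by \eqref{eq_orth} for the coarse model and $|u^*|\geq1/M$.

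The residual of $(G^0,d^0)$ in \eqref{eq_fit} is $\tO(T^{-1/5})$. Hence $\delta G=G^1-G$ and $\delta d=d^1-d$ are $\tO(T^{-1/5})$. Furthermore,
\[
r=\delta G\,(u^*-u^0)+(y^0-Gu^0-d)=\tO(T^{-1/3}).
\]
We apply Taylor's theorem with \eqref{eq_sens}. The remainder is $\tO(T^{-2/5})$, and so is the error of replacing $W$ by $V^0(V^0)^\hp$. With \eqref{eq_fit} and \eqref{eq_K}, it follows that
\begin{align}
u^1-u^*&=-V^0(\delta G\,V^0)^\hp\lambda+\tO(T^{-1/3})\notag\\
&=-V^0\Xi^\hp\lambda+\tO(T^{-1/3}).\label{eq_u1}
\end{align}
By \eqref{eq_pilot}, $|Z(u^1-u^*)|^2=|\Xi^\hp\lambda|^2+\tO(T^{-7/12})$. Summing \eqref{eq_var} over $\Omega$ proves \eqref{eq_gap}. By \eqref{eq_slot}, the expected cost of Stage~3 is at most $\frac12\kappa\sqrt T+\tO(T^{5/12})$. Adding the three stages completes the proof.
\end{IEEEproof}

For small $\eta$, the neighborhood $\cB_\eta$ lies in some $\cP_M$. Since $\kappa$ depends continuously on the plant, the two theorems give the local minimax regret.

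\begin{coroll}
For every regular plant,
\[
\lim_{\eta\to0}\;\limsup_{T\to\infty}\;\inf_{\text{controllers}}\;\sup_{\cB_\eta}\;\frac{\Reg_T}{\sqrt T}=\kappa .
\]
The same holds with $\liminf$ in place of $\limsup$, and also if the bound on the order is removed from $\cB_\eta$.
\end{coroll}

\subsection{Relation to the Infinite-Horizon Problems}

The problems of \cite{BA18} have no horizon. In that setting, one would run an experiment once and then keep the resulting feedforward for all time. An \emph{experiment} consists of a deterministic duration, a controller, and a stationary input $\tilde u$ computed from the data. Its cost is the regret over its duration. Our \textbf{third main result} gives the least cost of a prescribed accuracy.

\begin{theorem}\label{thm_acc}
Let $(G,d)$ be regular and let $\eta>0$.
\begin{enumerate}
\item[a)] There is a constant $c$ such that the following holds for all $\epsilon>0$. If an experiment of any duration achieves $\E\gap(\tilde u)\le\epsilon$ for all plants in $\cB_\eta$, then it costs at least $(\kappa^2-\eta)/(4\epsilon)-c$ for one of them.
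\item[b)] There is an $\eta'>0$ such that, for every sufficiently small $\epsilon$, some experiment achieves $\E\gap(\tilde u)\le\epsilon$ at a cost of at most $(\kappa^2+\eta)/(4\epsilon)$ for all plants in $\cB_{\eta'}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For a), we use the family from the proof of Theorem~\ref{thm_lower}. For the plant $\vt$,
\[
2\gap(\tilde u)\ge(1-\cO(a))\sum_\omega|U_\omega^\hp Z_\omega\tilde u_\omega-\psi_\omega(\vt)|^2 .
\]
The conditional mean minimizes the mean square error, so $\cY\le2\epsilon(1+\cO(a))$. Then \eqref{eq_prod} gives $\cX\ge(\kappa^2-\cO(a))/(2\epsilon)-c_a$, which is trivially true if $k=0$. Insert this into \eqref{eq_sum}, discard $T\cY$, and fix $a$ small enough. No constant depends on the duration.

For b), choose $\kappa'>\kappa$ with $\kappa'^2\le\kappa^2+\eta$. Choose $\eta'$ so small that $\cB_{\eta'}$ lies in some $\cP_M$ and its plants have constants below $(\kappa+\kappa')/2$. Run Stages~1 and~2 with the design parameter $T=(\kappa'/2\epsilon)^2$ and return $\tilde u=u^1$. For small $\epsilon$, Theorem~\ref{thm_upper} bounds the expected gap by $\kappa'/(2\sqrt T)=\epsilon$ and the cost by $\kappa'\sqrt T/2=\kappa'^2/(4\epsilon)$.
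\end{IEEEproof}

\section{Discussion}\label{sec_disc}

\subsection{If the Constant Vanishes}

Let $d$ be unknown. For ER we have $\lambda_\omega=(G_\omega R^{-1}G_\omega^\hp)^{-1}d_\omega$. So $\kappa=0$ if and only if the plant is square or $d=0$. For LQ with $R=0$ and $Q\succ0$, we have $\kappa=0$ if and only if exact tracking is feasible. Thus, for $d\ne0$, regret of order $\sqrt T$ is unavoidable in precisely the two situations that motivate \cite{BA18}: the regulating input is not unique, or it does not exist. In these situations no controller has uniformly bounded regret on a neighborhood $\cB_\eta$.

As an example, let the nonzero weights be identity matrices and let $\Sigma=\sigma^2I$. The over-actuated plant $G=[1\;\,1]/(s+1)$ with $d=\cos t$ has $\kappa=\sigma$ for ER, whether or not $d$ is known. The under-actuated plant $G=[1\;\,1]^\tp/(s+1)$ with $d=[\cos t\;\,0]^\tp$ and $R=0$ has $\kappa=\sigma/\sqrt2$ if $d$ is unknown, and $\kappa=0$ if $d$ is known.

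\subsection{Penalty and Constraint Have Different Prices}

By \cite[Thm.~3]{BA18}, the solution of LQ with the weight $\rho Q$, $Q\succ0$, tends to the solution of ER as $\rho\to\infty$. The multiplier
\[
\lambda_\omega=(\rho^{-1}Q^{-1}+G_\omega R^{-1}G_\omega^\hp)^{-1}d_\omega
\]
converges as well. The cost of learning does not share this continuity. For unknown $d$, the constant of LQ tends to $m|\lambda|_1$, whereas that of ER is $(m-p)|\lambda|_1$. Any finite penalty requires the controller to learn the best compromise between error and effort in the $p$ directions that the constraint would fix.

For ER, the price is paid in the input alone. Theorem~\ref{thm_lower} holds with $Q=0$. On the other hand, $G^0V^0=0$ gives $GV^0=\tO(T^{-1/5})$. The error amplitudes are therefore $\tO(T^{-1/5})$ in Stage~2 and, by \eqref{eq_u1}, $\tO(T^{-1/3})$ in Stage~3. Hence our controller has $\E\|e\|_T^2=\cO(T^{2/5})$.

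\subsection{If More or Less Is Known}

The additional states in Theorem~\ref{thm_lower} cannot simply be omitted. Consider LQ with unknown $d$, and suppose that $G$ is known to be a constant matrix. Then one real $V^0$ serves all frequencies. In Stage~2, probe with the constant offsets $\pm\alpha V^0b_i$, take the readings for $K$ at frequency zero, and use $\mu=(\sum_\omega|\lambda^0_\omega|^2)^{1/2}+1/\log T$ in \eqref{eq_alpha}. In the proof of Theorem~\ref{thm_upper}, the leading costs of Stages~2 and~3 become $\frac12m\mu\sqrt T$ and $\frac12m\sqrt T\sum_\omega|\lambda_\omega|^2/\mu$. So the constant is at most $m(\sum_\omega|\lambda_\omega|^2)^{1/2}$, which is in general smaller than $\kappa$.

We have not determined the sharp constant for a general known order or for an unknown horizon. Theorem~\ref{thm_upper} remains an upper bound in the first case, and Theorem~\ref{thm_lower} remains a lower bound in the second. Unstable plants, process noise and additional state measurements are not covered.

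\section{Conclusion}

For regular stable plants observed in white noise, the optimal regulators of \cite{BA18} can be learned without a model at a regret of $\kappa\sqrt T$ to leading order. No causal controller has a smaller constant under arbitrarily weak unmodeled dynamics and, where $d$ is unknown, arbitrarily small changes of $d$. The constant is read off from the multiplier of the optimal regulator equations. The same multiplier tells the designer how much probing energy to spend at each frequency.

\appendices

\section{}\label{app_A}

\begin{lemma}\label{lem_trans}
Let $S$ be a stable system, let $v$ be stationary, and let $f\in L^2[0,T]$, with dimensions that fit each statement.
\begin{enumerate}
\item[a)] The $L^1$ and $L^2$ norms of $Sv-S\circ v$ on $[0,\infty)$ are at most $\|S\||v|_1$.
\item[b)] On any interval $\mathcal I$, with constants that depend only on $\Omega$,
\begin{align*}
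\textstyle\int_{\mathcal I}v\,\mathrm e^{-j\omega t}\dd t&=|\mathcal I|v_\omega+\cO(|v|_1),\quad\omega\in\Omega,\\
\textstyle\int_{\mathcal I}|v|^2\dd t&=\textstyle|\mathcal I|\sum_\omega|v_\omega|^2+\cO(|v|_1^2).
\end{align*}
\item[c)] $|\langle v,Sf\rangle_T-\langle S^\hp\circ v,f\rangle_T|\le\|S\||v|_1\|f\|_T$.
\item[d)] Suppose that all $S_\omega$, $\omega\in\Omega$, have full column rank and that $S^\hp\circ v=0$. Then $|\langle v,Sf\rangle_T|\le c|v|_1\|Sf\|_T$, where $c$ depends only on $S$ and $\Omega$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $h$ be the impulse response of the strictly proper part of $S$, and let $\gamma(t)=\int_t^\infty|h(t')|\dd t'$. The $L^1$ and $L^\infty$ norms of $\gamma$ are at most $\|S\|$, and hence so is its $L^2$ norm. Part a) follows from $|(Sv-S\circ v)(t)|\le\gamma(t)|v|_1$.

Part b) follows from $|\int_{\mathcal I}\mathrm e^{j\xi t}\dd t|\le2/|\xi|$ for $\xi\neq0$.

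By Fubini's theorem, the difference in c) equals
\[
-\int_0^Tf(t)^\tp\int_{T-t}^\infty h(t')^\tp v(t+t')\dd t'\dd t .
\]
The inner integral is bounded by $\gamma(T-t)|v|_1$, and the Cauchy--Schwarz inequality gives c).

For d), consider the real-rational matrix
\[
L^0(s)=I-S(s)\big(S(-s)^\tp S(s)\big)^{-1}S(-s)^\tp .
\]
It satisfies $L^0S=0$ and has no pole in $j\Omega$. Its value at $j\omega$ is the orthogonal projector onto $\ker S_\omega^\hp$. Let $\chi(s)$ be the least common denominator of $L^0$, divided by a high power of $s+1$. Then $L=\chi L^0$ is stable and $\chi(j\omega)\neq0$ on $\Omega$. The stationary signal $v'$ with amplitudes $v_\omega/\overline{\chi(j\omega)}$ satisfies $L^\hp\circ v'=v$. Now apply c) to $L$, $v'$ and $Sf$, and use $L(Sf)=0$.
\end{IEEEproof}

\section{}\label{app_B}

The next lemma is the van Trees inequality \cite{GL95} with a direction that may depend on the data.

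\begin{lemma}\label{lem_vt}
Let the real parameter vector $\vt$ have the prior density $\prod_l b^{-1}\cos^2(\pi\vt_l/2b)$ on the cube $|\vt_l|\le b$. Suppose that the likelihood is \eqref{eq_lik} with $e=e_0+\Phi\vt$, where $e_0$ and the linear map $\Phi$ are functions of the data. Let $\psi(\vt)$ be real and continuously differentiable on the cube, and let $\hat\psi=\E[\psi\mid\text{data}]$. If $v$ is a function of the data with $|v|\le v_{\max}$, then
\[
(\E\,\partial_v\psi)^2\le\E(\psi-\hat\psi)^2\,\big(\E\|\Phi v\|_T^2+c\,v_{\max}^2\big),
\]
where $c$ depends only on the prior.
\end{lemma}

\begin{IEEEproof}
Fix the data, so that $v$ and $\hat\psi$ are constants. The posterior density $\varpi$ is the prior times the exponential of a quadratic polynomial in $\vt$, whose quadratic part is $-\frac12\|\Phi\vt\|_T^2$. Both $\varpi$ and its gradient vanish on the boundary of the cube. Integration by parts gives
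\begin{align*}
\int(\partial_v\psi)\,\varpi&=-\int(\psi-\hat\psi)(\partial_v\log\varpi)\,\varpi,\\
\int(\partial_v\log\varpi)^2\,\varpi&=-\int(\partial_v^2\log\varpi)\,\varpi .
\end{align*}
The second identity uses $\int\partial_v^2\varpi=0$. Furthermore,
\[
-\partial_v^2\log\varpi=\|\Phi v\|_T^2+\frac{\pi^2}{2b^2}\sum_l\frac{v_l^2}{\cos^2(\pi\vt_l/2b)} .
\]
Now average both identities over the data. Under the prior, $\E\cos^{-2}(\pi\vt_l/2b)=2$. Thus $\E(\partial_v\log\varpi)^2\le\E\|\Phi v\|_T^2+c\,v_{\max}^2$. The Cauchy--Schwarz inequality, applied to the averaged first identity, completes the proof.
\end{IEEEproof}

\end{document}
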